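# How Small Must the Bisimulation Loss Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Value guarantees for learned bisimulation metrics assume that the encoder is accurate on every pair of states. Training, however, minimizes a mean-squared residual over independently drawn pairs. We determine what this loss certifies. With exact dynamics, on-policy data and a norm-constrained encoder, a loss of $J$ guarantees value error $O(\gamma^{\log^*(1/J)})$, whatever the number of states and the latent dimension. We show that this rate is optimal up to a constant factor for the $W_1$ objective, and up to a factor $\log^*(1/J)$ for every other $W_p$ objective, including the Euclidean $W_2$ objective. Certifying error $\varepsilon$ therefore requires $1/J$ to be a tower of exponentials of height $(1+o(1))\log_{1/\gamma}(1/\varepsilon)$. In our examples the true metric is exactly representable. Yet an encoder that all but erases the task state has zero residual outside a tower-small fraction of pairs. Evaluating the loss on a worst-case matching of states restores a square-root rate.

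## 1 Introduction

A bisimulation metric measures how differently two states will be rewarded in the future [4, 2]. If latent distances reproduce it, an agent can treat nearby latent states alike without misjudging their values. Deep Bisimulation for Control (DBC) [16] trains an encoder $\phi$ for this purpose. It draws pairs of states and regresses their latent distance onto their reward difference plus a discounted Wasserstein distance between their successors.

Kemertas and Aumentado-Armstrong [7] analyzed this method. They wrote down a general form $J(\phi)$ of its loss and confined the encoder to a ball. They also bounded the value error of aggregating nearby latent states (their Thm. 4). That bound involves $\mathcal E_\phi$, the *largest* error of the learned metric over all pairs, which is neither observed nor minimized in training. We ask how far their theorem can be improved by replacing $\mathcal E_\phi$ with $J(\phi)$.

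In policy evaluation such a replacement is routine, because on-policy data remain on-policy after a transition. Here the situation is different. Two independent states are moved forward by an *optimal coupling*, which may put all its mass on pairs that independent sampling almost never produces. It is not clear that any guarantee survives as the state space grows. We show that one does survive, and that the best possible one is extremely weak.

**Contributions** We (i) bound the metric error and the value error by the training loss, with no dependence on the state space, the dimension or a concentrability coefficient for pairs; (ii) construct examples showing that the resulting iterated-logarithm rate is optimal; and (iii) show that a different pairing of the same states removes the obstruction.

## 2 Related Work

**Guarantees for Learned Bisimulation Metrics** The value bounds of [16, 7] assume uniform metric error. Kemertas and Jepson [8] proved that the $W_p$ metrics of [7] exist. They also gave sup-norm bounds for policy iteration, pointing to the methods of Munos [10] for average-case versions. Applied to pairs of states, those methods need the optimal couplings to have bounded density relative to the data, which on-policy sampling does not provide.

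The closest work is that of Zang et al. [15]. They relate the bisimulation error to the expected on-policy residual for operators that couple successors independently, as MICo [3] does. They also show that incomplete data break this relation. Our lower bound holds with complete on-policy data, and is caused by the optimal coupling.

DeepMDP [5] has value bounds in terms of expected losses, but these are prediction losses on single states and the bounds assume Lipschitz latent value functions. Roh et al. [11] observed empirically that a flexible learned distance can lower the loss without improving the encoder. Our examples use a fixed norm.

**Geometry of Iterated Transport** Several of our ingredients have precedents. Iterated rounding is the usual way to prove that finite-depth behavioural metrics are totally bounded (e.g., [14]). We apply it to a metric that satisfies the recursion only on average, and then discard exceptional states as in applications of the regularity lemma. That lemma is itself known to need towers [6]. Chains that repeatedly pass to a random part of a word go back to Vershik [13]. Khot and Naor [9] used quotients of the cube to show that transport distances embed poorly in $\ell_1$. We use a very small such quotient to cancel a reward difference.

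## 3 Technical Approach

We first fix the setting, then state the guarantee and the matching lower bound, and finally describe a remedy. Proofs appear in Appendix B.

### 3.1 Preliminaries

Fix a finite MDP and a policy $\pi$. Write $P_s$ for the next-state distribution under $\pi$, $r(s)\in[0,1]$ for the expected reward, and $V$ for the value function. As in DBC, we take $c_R=1$ and $c_T=\gamma=:c$. We assume $c\in[2/3,1)$ and put $H=1/(1-c)$. For $p\in[1,\infty)$ and a pseudometric $d$, let

$$\mathcal Fd(s,s')=|r(s)-r(s')|+c\,W_p(d)(P_s,P_{s'}).$$

This operator maps pseudometrics to pseudometrics and is a $c$-contraction in the sup norm [8]. Its fixed point $d_\pi$ satisfies $|V(s)-V(s')|\le d_\pi(s,s')$ [7, Thm. 1].

We call a distribution $\rho$ *on-policy* if $c\,\rho P\le\rho$. This covers stationary distributions and discounted occupancies. The support of $\rho$ is closed under transitions, and we take it as the state space $\mathcal S$. Let $\nu=\rho\otimes\rho$, and let $\|\cdot\|_\rho$ be the $L_2(\rho)$ norm.

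An encoder $\phi:\mathcal S\to\mathbb R^n$, with any norm on $\mathbb R^n$, is *admissible* if $\|\phi(s)\|\le H/2$ for all $s$. This is the norm constraint of [7].

**Definition 1 (Residual and loss).** With $d_\phi(s,s')=\|\phi(s)-\phi(s')\|$, let

$$e=|d_\phi-\mathcal Fd_\phi|,\qquad J(\phi)=\tfrac12\,\mathbb E_\nu[e^2].$$

Admissibility gives $d_\phi\le H$ and $e\le H$. If $\phi$ is injective, the image of $P_s$ under $\phi$ is an error-free latent model. For $p=2$, $J$ is then the objective in Eq. (3) of [7] with that model and matching norms.

An *$\hat\epsilon$-aggregation* $\Phi$ maps each state to its cell in a partition whose cells have $d_\phi$-diameter at most $2\hat\epsilon$. Let $\widetilde V$ be the value function of the aggregated MDP, with cells averaged under $\rho$. With exact dynamics, Thm. 4 of [7] gives

$$\|V-\widetilde V\circ\Phi\|_\infty\le H(2\hat\epsilon+\mathcal E_\phi),\qquad \mathcal E_\phi=\|d_\phi-d_\pi\|_\infty .$$

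Contraction alone yields $\mathcal E_\phi\le H\sqrt{2J}/\min_s\rho(s)$, which degenerates on large state spaces.

Finally, $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and $\log^*x=\min\{k:\mathrm{tow}(k)\ge x\}$.

### 3.2 Theoretical Analysis

#### 3.2.1 Value Function Bounds from the Loss

**Theorem 1 (VFA bound in terms of the loss).** *There is $k_0=k_0(p)$, with $k_0\le6$ for $p\le2$, such that the following holds for every $k\ge1$. Let $\rho$ be on-policy and let $\phi$ be admissible, with*

$$J(\phi)\le H^2/\mathrm{tow}(k+k_0).$$

*Then there is a set $\mathcal S_0$ with $\rho(\mathcal S_0)\ge1-4^{-k}$ such that $|d_\phi-d_\pi|\le18H^2c^k$ on $\mathcal S_0\times\mathcal S_0$. Moreover, every $\hat\epsilon$-aggregation satisfies*

$$\|V-\widetilde V\circ\Phi\|_\rho\le\sqrt H\,\big(2\hat\epsilon+19H^2c^k\big).$$

The proof has two steps. First, a small loss forces the encoder to gather most states into a bounded number of clusters, however large its dimension. Put $\eta=J/H^2$, $K_0=\lceil16^p\rceil$ and $K_{j+1}=2^{K_j^2}$.

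**Lemma 1 (Few clusters).** *For each $j\ge0$ there is a partition of $\mathcal S$ into at most $K_j$ cells such that the pairs that share a cell and have $d_\phi>2Hc^j$ have $\nu$-mass at most $\eta K_j$.*

Second, once there are few clusters, the triangle inequality transfers accuracy from typical pairs to rare ones.

**Lemma 2 (From most pairs to all pairs of most states).** *Let $K\ge4^{p(k+2)}$, and take a partition of $\mathcal S$ into at most $K$ cells. Call a pair faulty if $e>2Hc^k$, or if it shares a cell and $d_\phi>2Hc^k$. If the faulty pairs have $\nu$-mass at most $K^{-8}$, then the conclusions of Theorem 1 hold.*

#### 3.2.2 On the Dangers of Independent Pairs

Our main result shows that the tower in Theorem 1 is necessary.

**Theorem 2 (Tower-small loss with large value error).** *There is an absolute constant $a>0$ with the following property. Let $k\ge1$ and $\hat\epsilon>0$. Suppose that either $q=p$, or $p=2$ and $q\in[1,\infty]$. Then there are a finite one-action MDP, an on-policy $\rho$, an injective admissible encoder $\phi$ into some $\ell_q^n$, and an $\hat\epsilon$-aggregation $\Phi$ such that:*

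1. *The residual is zero outside a set of pairs of $\nu$-mass at most $1/\mathrm{tow}(k)$. In particular, $J(\phi)\le H^2/\mathrm{tow}(k)$.*
2. *Every function $h$ of the cells, including $\widetilde V$, satisfies*
$$\|V-h\circ\Phi\|_\rho\ \ge\ \begin{cases}a\,Hc^k,&p=1,\\[3pt] \dfrac ap\cdot\dfrac{H}{H+k}\cdot Hc^k,&p>1.\end{cases}$$
3. *Another admissible encoder into $\ell_q^n$ represents $d_\pi$ exactly.*

*For $p=1$, the chain is ergodic, $\rho$ is stationary, and also $\mathbb E_\nu[d_\pi-d_\phi]\ge aHc^k$.*

Taking $k=\lfloor H\rfloor$ gives a value error of $\Omega(H/p)$, a constant fraction of the value range, at a loss of at most $H^2/\mathrm{tow}(\lfloor H\rfloor)$. A batch of $m$ independent states has zero residual on all its pairs with probability at least $1-m^2/\mathrm{tow}(k)$. On such a batch the loss produces no update, with or without stop gradients.

To compare the two theorems, take the supremum of $\|V-\widetilde V\circ\Phi\|_\rho$ over all finite MDPs, on-policy distributions, admissible encoders with $J\le\eta H^2$, and $\hat\epsilon$-aggregations. Let $\mathcal R_p(\eta)$ be its limit as $\hat\epsilon\downarrow0$.

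**Corollary 1 (Optimal rate).** *Fix $c$ and $p$. As $\eta\to0$,*

$$\mathcal R_1(\eta)=\Theta\big(c^{\log^*(1/\eta)}\big),\qquad \Omega\Big(\frac{c^{\log^*(1/\eta)}}{\log^*(1/\eta)}\Big)\le\mathcal R_p(\eta)\le O\big(c^{\log^*(1/\eta)}\big).$$

In particular, $\mathcal E_\phi$ cannot be replaced by $C(H)J^\alpha$ for any $\alpha>0$. It cannot even be replaced by $C(H)/\log\cdots\log(1/J)$ with any fixed number of logarithms.

**Remark 1 (Deterministic dynamics).** If transitions are deterministic and $\rho$ is stationary, then $\nu$ is invariant for the pair of states. So $\mathcal F$ is a $c$-contraction in $L_2(\nu)$, and $\|d_\phi-d_\pi\|_\nu\le H\sqrt{2J}$. The last claim of Theorem 2 shows how much is lost under stochastic dynamics.

**Remark 2 (Bounded dimension).** In dimension $n$, the constraint ball splits into at most $(1+c^{-k})^n$ sets of diameter at most $2Hc^k$. Lemma 2 with $K=4^{(n+p)(k+2)}$ then shows that $J\le H^2K^{-9}$ suffices. The dimension in Theorem 2 must therefore grow with $k$.

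### 3.3 Matched Pairs

The obstruction lies in how states are paired. Let $J_{\max}(\phi)=\frac12\max_\omega\mathbb E_\omega[e^2]$, where $\omega$ ranges over all couplings of $\rho$ with itself.

**Proposition 1 (VFA bound for a matched loss).** *If $p\le2$ and $\rho$ is on-policy, every $\hat\epsilon$-aggregation satisfies*

$$\|V-\widetilde V\circ\Phi\|_\rho\le\sqrt H\,\big(2\hat\epsilon+2H\sqrt{J_{\max}}\big).$$

## 4 Construction

The example behind Theorem 2 has to answer three questions:

1. How can two states differ in value and yet be equally far from all their peers?
2. How can tower-many states be far apart while the metric stays exactly embeddable?
3. How can this be arranged under a stationary distribution?

**Cancelling a Reward Difference** The words of $\{0,1\}^4$ form eight complementary pairs, four of each parity. Regard each pair as a uniform distribution. Two independent random pairs of the same parity are at mean transport distance $3/2$, whereas pairs of opposite parity are at distance $1$. If a reward-carrying bit $b$ selects the parity, transport becomes *cheaper* when the bits differ. We tune this saving to offset the reward difference exactly. A random identifier $i$ supplies the independence, so the target exposes $b$ only when two identifiers collide.

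**Stacking Codes** A Hamming space of length $N$ contains exponentially many separated words. These can serve as tags that optimal transport has no reason to mix. Suitable distributions on the space then form an exact copy of an exponentially longer Hamming space. Letting the alphabet grow makes the losses of scale summable.

Call $d$ a *Hamming metric of weight $w$* if $d(x,x')=\sum_l\alpha_l\mathbf 1[f_l(x)\ne f_l(x')]$ for finitely many maps $f_l$ and weights $\alpha_l\ge0$ with sum $w$.

**Lemma 3 (Layers).** *For every $k\ge1$ there are $M\ge\mathrm{tow}(k)$, $\kappa\in[2^{-20},2^{-16}]$, finite metric spaces $(X_j,m_j)$ for $0\le j\le k+1$, and Markov kernels $T_j$ from $X_j$ to $X_{j-1}$, such that:*

1. *Each $m_j$ is a Hamming metric of weight at most $1$. The space $X_0$ is a subset of $[0,1]$ with the usual distance. The space $X_{k+1}=[M]\times\{0,1\}$ has all nonzero distances equal to $3\kappa$.*
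2. *$W_1(m_{j-1})(T_jx,T_jx')=m_j(x,x')$ for all $1\le j\le k+1$ and $x,x'\in X_j$.*
3. *The point of $X_0$ reached from $(i,b)\in X_{k+1}$ by applying the kernels in turn has mean $v+\kappa b$, for a constant $v$.*

**Running All Layers at Once** Fix $\lambda\in(0,1)$ and $L\ge1$ with $\lambda^L\le1/2$. The chain $\mathcal C_\lambda$ has states

$$s=(x_0,\dots,x_k,\ i,\ b_0,\dots,b_L)\in X_0\times\dots\times X_k\times[M]\times\{0,1\}^{L+1}$$

and reward $x_0$. Write $x_{k+1}=(i,b_0)$. A transition makes the following moves independently:

- For $0\le j\le k$, the new $x_j$ is drawn from $T_{j+1}x_{j+1}$.
- The new $i$ is uniform.
- The bits shift left. The new last bit equals $b_L$ with probability $(1+\lambda)/2$.

The bits are the task state: they queue up the rewards to come. For $\beta\in(0,1)$, let $w_t=\beta^t$ for $t<L$ and $w_L=\beta^L/(1-\beta\lambda)$. For $\tau\in(0,1]$, define

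$$\delta_\tau(s,s')=\sum_{j=0}^k\beta^jm_j(x_j,x_j')+3\kappa\beta^{k+1}\Big[(1-\tau)\mathbf 1_{i\ne i'}+\tau\mathbf 1_{(i,b_0)\ne(i',b_0')}+\tau\sum_{t=1}^Lw_t|b_t-b_t'|\Big].$$

This is a Hamming metric of weight at most $1/(1-\beta)$, and it separates points. As $\tau\to0$ it forgets the task state.

**Lemma 4 (A segment of almost fixed points).** *In $\mathcal C_\lambda$,*

$$|x_0-x_0'|+\beta W_1(\delta_\tau)(P_s,P_{s'})=\delta_\tau(s,s')+3\kappa\beta^{k+1}(1-\tau)\,\mathbf 1[i=i',\ b_0\ne b_0']. \tag{1}$$

*The chain has a stationary distribution $\rho_0$, under which $i$ is uniform, and it is ergodic on the support of $\rho_0$. Its value function $V_\lambda$ for discount $\lambda$ satisfies*

$$\|V_\lambda-h(x_0,\dots,x_k,i)\|_{\rho_0}\ge\frac{\kappa\lambda^{k+1}}{5(1-\lambda)}\quad\text{for every function }h. \tag{2}$$

The choice $\beta=\lambda=c$ gives Theorem 2 for $p=1$. For $p>1$, we turn the reward $x_0$ into the probability of a rare exit, so that the $p$-th power of the metric obeys (1).

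## 5 Conclusion

**Limitations and Impact** Our examples are worst-case constructions of very large dimension, and the constant $a$ is small. They show that the loss cannot certify an encoder, but not that training from a random start reaches a bad one. We treat a fixed policy and exact dynamics, so Gaussian and deterministic latent models are not covered. The two theorems differ by powers of $H$, and for $p>1$ by a factor $k$. We do not determine the optimal rate in fixed dimension. Finally, $J_{\max}$ cannot be estimated by matching within a small independent batch, since such a batch typically has no nonzero residual in our examples.

**Discussion** The failures studied in [7] arise from sparse rewards and unconstrained models. The one found here persists with an exact model, the norm constraint, on-policy data and a realizable target. The uniform error in their value bound can be replaced by the training loss, but only at the rate $\gamma^{(1+o(1))\log^*(1/J)}$. A better dimension-free certificate needs further assumptions, or pairs that independent sampling does not provide.

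## A Wasserstein Distances and Embeddings

On a finite set, $W_p(d)(\mu,\mu')$ is the minimum of $\|d\|_{L_p(\omega)}$ over couplings $\omega$ of $\mu$ and $\mu'$. We use four elementary facts.

**(F1) Perturbation.** Let $\omega$ be optimal for the smaller of $W_p(d_1)(\mu,\mu')$ and $W_p(d_2)(\mu,\mu')$. By Minkowski's inequality, the two differ by at most $\|d_1-d_2\|_{L_p(\omega)}$.

**(F2) Products.** For product measures and a cost that is a sum over the factors, $W_1$ is the sum of the $W_1$ distances of the factors. Indeed, every coupling induces couplings of the factors, and the product of optimal ones attains the sum.

**(F3) Tags.** Suppose $\mu$ and $\mu'$ are supported on disjoint groups $A$ of diameter at most $\theta$, with distinct groups at distance at least $\theta$. If $\mu(A)=\mu'(A)$ for every group, then

$$W_1(\mu,\mu')=\sum_A\mu(A)\,W_1\big(\mu(\cdot|A),\mu'(\cdot|A)\big).$$

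Coupling within groups gives "$\le$". For "$\ge$", take an optimal $1$-Lipschitz dual function on each group, shifted to have minimum $0$. All their values lie in $[0,\theta]$, so together they form a $1$-Lipschitz function on the union.

**(F4) One-hot embedding.** Let $d$ be a Hamming metric of weight $w$. Let $\psi(x)$ concatenate the one-hot vectors of the $f_l(x)$, scaled by $(\alpha_l/2)^{1/p}$. Then $\|\psi(x)-\psi(x')\|_p^p=d(x,x')$ and $\|\psi(x)\|_p^p=w/2$.

## B Proofs

### B.1 Proof of Lemma 1

Note that $\rho P\le2\rho$ and $K_j\ge4^{p(j+2)}$. Let $D_j=(2-2^{-j})Hc^j$. Then

$$D_{j+1}-cD_j=H(c/2)^{j+1}\ge4HK_j^{-1/p}. \tag{3}$$

We construct partitions $\mathcal T_j$ with at most $K_j$ cells such that $\nu(E_j)\le\eta K_j$. Here $E_j$ is the set of pairs that share a cell of $\mathcal T_j$ and have $d_\phi>D_j$. Let $\mathcal T_0$ be trivial, so that $E_0$ is empty.

Given $\mathcal T_j$, write $K=K_j$. Put two states in the same cell of $\mathcal T_{j+1}$ if they agree on $\lfloor Kr(s)\rfloor$ and on $\lfloor K^2P_s(A)\rfloor$ for all $A\in\mathcal T_j$. Since $K\ge16$, there are at most $(K+1)(K^2+1)^K\le2^{K^2}$ cells.

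Let $s,s'$ share a new cell, and put $m_A=K^{-2}\lfloor K^2P_s(A)\rfloor$. Consider the measure

$$\sum_{A:\,m_A>0}m_A\,P_s(\cdot|A)\otimes P_{s'}(\cdot|A).$$

Its marginals are dominated by $P_s$ and $P_{s'}$, and its mass is at least $1-1/K$. On $A\times A$, its density relative to $P_s\otimes P_{s'}$ is at most $1/m_A\le K^2$. Complete it to a coupling $\omega$ of $P_s$ and $P_{s'}$. Then

$$\omega(d_\phi>D_j)\le1/K+K^2(P_s\otimes P_{s'})(E_j).$$

Suppose that $e(s,s')\le H/K$ and $(P_s\otimes P_{s'})(E_j)\le K^{-3}$. By (3),

$$d_\phi(s,s')\le\frac HK+\frac1K+cD_j+H\Big(\frac2K\Big)^{1/p}\le D_{j+1}.$$

Every pair in $E_{j+1}$ therefore violates one of these two conditions. We have $\mathbb E_\nu e^2=2\eta H^2$, and

$$\mathbb E_\nu(P_s\otimes P_{s'})(E_j)=(\rho P\otimes\rho P)(E_j)\le4\eta K.$$

Markov's inequality gives $\nu(E_{j+1})\le2\eta K^2+4\eta K^4\le\eta K_{j+1}$. ∎

### B.2 Proof of Lemma 2

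**The residual on regular states.** Let $\epsilon=2Hc^k$. Call $s$ *regular* if its cell has $\rho$-mass at least $4K^{-4}$ and $\rho\{z:(s,z)\text{ is faulty}\}\le K^{-4}$. The set $B$ of remaining states has $\rho(B)\le4K^{-3}+K^{-4}\le5K^{-3}$.

Let $s,s'$ be regular. Draw $z$ and $z'$ independently from $\rho$ conditioned on the cells of $s$ and $s'$. The pairs $(s,z)$, $(s',z')$ and $(z,z')$ are faulty with probabilities at most $1/4$, $1/4$ and $1/16$. So we can fix $z,z'$ for which none is faulty.

On the first two pairs, $d_\phi\le\epsilon$ and $\mathcal Fd_\phi\le2\epsilon$. Both functions are pseudometrics, so $e(s,s')\le e(z,z')+2\epsilon+4\epsilon\le7\epsilon$. Hence, for all pairs of states,

$$e(s,s')\le7\epsilon+H\mathbf 1_B(s)+H\mathbf 1_B(s').$$

**The metric error.** Put $h_t=H(P^t\mathbf 1_B)^{1/p}$. Induction using (F1) and Minkowski's inequality gives

$$|\mathcal F^{t+1}d_\phi-\mathcal F^td_\phi|(s,s')\le c^t\big(7\epsilon+h_t(s)+h_t(s')\big). \tag{4}$$

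Let $\mathcal S_0$ be the set of states with $P^t\mathbf 1_B\le1/K$ for all $t<k$. Since $\rho P^t\le2^t\rho$, its complement has mass at most $5\cdot2^kK^{-2}\le4^{-k}$.

On $\mathcal S_0$ we have $h_t\le Hc^k$ for $t<k$, and $h_t\le H$ always. Thus $\sum_tc^th_t\le2H^2c^k$ on $\mathcal S_0$. Summing (4) over $t$ gives, on $\mathcal S_0\times\mathcal S_0$,

$$|d_\pi-d_\phi|\le7H\epsilon+4H^2c^k=18H^2c^k.$$

**The value error.** Let $\Pi$ be the conditional expectation given $\Phi$ in $L_2(\rho)$. The function $U=\widetilde V\circ\Phi$ satisfies $U=\Pi(r+cPU)$. Jensen's inequality and $c\rho P\le\rho$ give $\|cPf\|_\rho^2\le c\|f\|_\rho^2$ for all $f$. As in [12], orthogonality yields

$$\|V-U\|_\rho^2=\|V-\Pi V\|_\rho^2+\|\Pi cP(V-U)\|_\rho^2,$$

and therefore

$$\|V-U\|_\rho\le\sqrt H\,\|V-\Pi V\|_\rho. \tag{5}$$

On each cell of $\Phi$, approximate $V$ by its value at a state of $\mathcal S_0$ in that cell, or by $0$ if there is none. The error is at most $2\hat\epsilon+18H^2c^k$ on $\mathcal S_0$ and at most $H$ elsewhere. So $\|V-\Pi V\|_\rho\le2\hat\epsilon+18H^2c^k+2^{-k}H$, and (5) finishes the proof. ∎

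### B.3 Proof of Theorem 1

Let $k_0=1+\log^*(10K_0^2)$, which is at most $6$ for $p\le2$. The numbers $U_j=10K_j^2$ satisfy $U_{j+1}\le2^{U_j}$. Hence $2K_k^9\le2^{U_k}\le\mathrm{tow}(k+k_0)$, and so $\eta\le K_k^{-9}/2$.

Take the partition of Lemma 1 with $j=k$. Markov's inequality gives $\nu(e>2Hc^k)\le4^k\eta\le\eta K_k$. The faulty pairs thus have mass at most $2\eta K_k\le K_k^{-8}$, and Lemma 2 applies. ∎

### B.4 Proof of Lemma 3

Write $\mathrm{ham}$ for normalized Hamming distance. Set

$$Q_1=2,\quad Q_{j+1}=Q_j^2,\qquad t_1=32,\quad t_{j+1}=2^{t_j},\qquad N_j=Q_j^3t_j,$$

$$\theta_j=(1-1/Q_j)^2,\qquad\sigma_1=2^{-11},\quad\sigma_{j+1}=\theta_j\sigma_j,\qquad\kappa=\sigma_k/32,\qquad M=N_k/2.$$

Since $\sum_{j\ge2}1/Q_j\le1/3$, we have $\prod_j(1-1/Q_j)\ge1/3$. So $2^{-16}/9\le\kappa\le2^{-16}$. Also, $M$ is a power of two and $M\ge t_k\ge\mathrm{tow}(k)$.

For $1\le j\le k$, let

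$$X_j=\mathbb F_{Q_j}^{N_j}\times\{0,1\},\qquad m_j\big((u,b),(u',b')\big)=\sigma_j\,\mathrm{ham}(u,u')+\kappa|b-b'|.$$

These are Hamming metrics of weight at most $1$, as is $m_{k+1}$. So is the distance on a finite subset of $[0,1]$, by using thresholds between consecutive points. This gives claim 1. We now define the kernels and check claim 2.

**Bottom kernel.** Here $N_1=256$. Given $(u,b)$, with probability $1/2$ the kernel $T_1$ picks $l\in\{0,\dots,255\}$ uniformly and outputs $(2l+u_l)/1024$. Otherwise it outputs $3/4+2\kappa b$. Let $X_0$ be the set of possible outputs.

The outputs form $257$ two-point groups that satisfy (F3) with $\theta=2^{-10}$. The transport distance is therefore $2^{-11}\mathrm{ham}(u,u')+\kappa|b-b'|$, which is $m_1$.

**Middle kernels.** Fix $1\le j<k$ and drop the index from $Q,t,N,\theta$. Index the $N$ coordinates by $t$ copies of $\mathbb F_Q^3$. Let $C\subset\mathbb F_Q^N$ be the two-dimensional space of words

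$$(y_1,y_2,y_3)\mapsto y_3(\alpha_1y_1+\alpha_2y_2),\qquad\alpha_1,\alpha_2\in\mathbb F_Q.$$

Every nonzero word of $C$ has relative weight exactly $\theta$. So each coset of $C$ consists of $Q^2$ words at mutual distance exactly $\theta$.

We use the Gilbert–Varshamov argument. Choose a maximal family of cosets at mutual distance at least $\theta$. By maximality, the open balls of radius $\theta$ around their words cover $\mathbb F_Q^N$. A uniform word is at mean distance $1-1/Q\ge\theta+1/(2Q)$ from a fixed word. By Hoeffding's inequality, each ball has relative volume at most $\exp(-N/(2Q^2))=\exp(-Qt/2)$. The number of cosets is therefore at least

$$Q^{-2}\exp(Qt/2)\ge Q^62^t=N_{j+1}.$$

The inequality holds because $t(Q/2-\ln2)\ge8\ln Q$ for $t\ge32$ and $Q\ge2$.

Keep $N_{j+1}$ cosets, and label the words of the $l$-th one as $z(l,y)$, $y\in\mathbb F_{Q_{j+1}}$. Given $(u,b)\in X_{j+1}$, the kernel $T_{j+1}$ picks $l$ uniformly and outputs $(z(l,u_l),b)$. Apply (F3) to the word component, with the cosets as groups. The transport distance is $\sigma_j\theta\,\mathrm{ham}(u,u')+\kappa|b-b'|$, which is $m_{j+1}$.

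**Top kernel.** Identify $[M]$ with $\mathbb F_M$, and fix a surjective $\mathbb F_2$-linear map $\chi:\mathbb F_M\to\mathbb F_2^2$. For each parity, label the four complementary pairs in $\{0,1\}^4$ of that parity by $\mathbb F_2^2$.

Given $(i,b)$, pick $l\in\mathbb F_M$ uniformly. Then pick $y$ uniformly from the pair with parity $b$ and label $\chi(il)$. The kernel $T_{k+1}$ outputs $(u,b)$, where $u\in\{0,1\}^{N_k}$ is the concatenation of:

- the $l$-th Hadamard codeword of length $M=N_k/2$;
- the four bits of $y$, each repeated $N_k/16$ times;
- $N_k/4$ zeros.

Distinct Hadamard codewords differ in $M/2$ places. So words with different $l$ are at normalized distance at least $1/4$, and words with the same $l$ are at distance at most $1/4$. Thus (F3) applies to the word component. Take $(i,b)\ne(i',b')$.

- If $b\ne b'$, then for every $l$ the two complementary pairs have opposite parity. They can be matched by changing one bit of $y$, and no fewer. The distance is $\sigma_k/16+\kappa=3\kappa$.
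- If $b=b'$, then $i\ne i'$, so $\chi(il)\ne\chi(i'l)$ for exactly three quarters of all $l$. Words in distinct pairs of equal parity differ in exactly two bits. The distance is $\frac34\cdot2\cdot\sigma_k/16=3\kappa$.

This proves claim 2.

**Means.** By induction on $j\le k$, the mean of the point of $X_0$ reached from $(u,b)\in X_j$ has the form $\kappa b+\sum_lf_{j,l}(u_l)$. Under $T_{k+1}$, each single coordinate of $u$ has a law that does not depend on $(i,b)$, because $l$ and each bit of $y$ are uniform. Claim 3 follows. ∎

### B.5 Proof of Lemma 4

**Identity (1).** Apply (F2) to the factors $x_0,\dots,x_k$ and $(i,b_0,\dots,b_L)$. By Lemma 3, the factor $x_j$ contributes $\beta^jm_{j+1}(x_{j+1},x_{j+1}')$.

For the last factor, under any coupling the bracket in $\delta_\tau$ has expectation at least

$$\tau\Big(\sum_{t=1}^L\beta^{t-1}|b_t-b_t'|+\lambda w_L|b_L-b_L'|\Big).$$

Equality holds if both copies draw the same identifier and their new last bits are maximally coupled. Since $\beta^L+\beta\lambda w_L=w_L$, the left side of (1) equals

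$$\sum_{j=0}^k\beta^jm_j(x_j,x_j')+3\kappa\beta^{k+1}\Big[\mathbf 1_{(i,b_0)\ne(i',b_0')}+\tau\sum_{t=1}^Lw_t|b_t-b_t'|\Big].$$

Subtracting $\delta_\tau$ gives (1).

**Stationarity.** Let $(b_t)_{t\in\mathbb Z}$ be the stationary two-state chain that repeats its value with probability $(1+\lambda)/2$. Feed it through the layers with independent identifiers, and let $\rho_0$ be the law of the state at time $0$. This law is stationary.

The state depends only on a bounded window of bits and fresh random choices, and every bit pattern in the window has positive probability. So after sufficiently many steps, from any start, every state in the support has positive probability. This is ergodicity.

**Inequality (2).** Under $\rho_0$, the tuple $(x_0,\dots,x_k,i)$ depends only on $(b_t)_{t<0}$ and on randomness independent of the bits. The expected rewards at times $0,\dots,k$ are functions of this tuple. By claim 3 of Lemma 3, for some function $V_0$,

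$$V_\lambda(s)=V_0(x_0,\dots,x_k)+\kappa\lambda^{k+1}\,\mathbb E\Big[\sum_{t\ge0}\lambda^tb_t\,\Big|\,b_0,\dots,b_L\Big].$$

Put $Y_t=2b_t-1$ and $\xi_t=Y_t-\lambda Y_{t-1}$. The $\xi_t$ are martingale differences of variance $1-\lambda^2$, and

$$\mathbb E\Big[\sum_{t\ge0}\lambda^tY_t\,\Big|\,b_0,\dots,b_L\Big]=\frac{\lambda Y_{-1}+\sum_{t=0}^L\lambda^t\xi_t}{1-\lambda^2}.$$

The sum of the $\xi_t$ terms is orthogonal to every function of $Y_{-1}$ and $(x_0,\dots,x_k,i)$. The left side of (2) is therefore at least

$$\frac{\kappa\lambda^{k+1}}2\cdot\frac{\sqrt{1-\lambda^{2L+2}}}{1-\lambda^2}\ \ge\ \frac{\sqrt3}{8}\cdot\frac{\kappa\lambda^{k+1}}{1-\lambda}.$$

Since $\sqrt3/8>1/5$, this proves (2). ∎

### B.6 Proof of Theorem 2

**The case $p=1$.** Take $\mathcal C_c$ with $\beta=c$ and $\rho=\rho_0$. By (F4), $\delta_\tau$ is realized by an injective admissible encoder $\phi$ into $\ell_1^n$.

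By (1), its residual vanishes unless $i=i'$, an event of $\nu$-probability $1/M$. This is claim 1. Identity (1) also shows $\delta_1=d_\pi$, which gives claim 3.

Let $\Phi(s)=(x_0,\dots,x_k,i)$. Its cells have diameter at most $\tau H$, so it is an $\hat\epsilon$-aggregation for small $\tau\le1/2$. Claim 2 follows from (2). Finally,

$$\mathbb E_\nu[\delta_1-\delta_\tau]\ge3\kappa c^{k+1}(1-\tau)\cdot\frac12\sum_{t=1}^Lc^t\ge\frac38\,\kappa c^{k+2}H.$$

**The case $p>1$: the chain.** Set

$$\zeta=\frac1{H+k+1},\qquad\lambda=c(1-\zeta),\qquad\beta=c^p(1-\zeta),\qquad\mu=\frac{2\lambda-1}c,$$

$$D=\frac1{2(1-\lambda)},\qquad G=\frac1{2(1-\beta^{1/p})}.$$

Since $c\ge2/3$ and $\zeta\le1/5$, we have $0\le\mu\le1-2\zeta$. Since $\lambda\le\beta^{1/p}\le c$ and $1-\lambda\le2/H$, we have $H/4\le D\le G\le H/2$.

Call the states of $\mathcal C_\lambda$ *ordinary*, and give them all reward $1/2$. Add two *special* states $o_0,o_1$ with rewards $0$ and $1$. The transitions are as follows.

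- An ordinary state moves to $o_1$ with probability $\zeta x_0$ and to $o_0$ with probability $\zeta(1-x_0)$. Otherwise it moves as in $\mathcal C_\lambda$.
- A special state moves to the other one with probability $(1-\mu^p)/2\in[\zeta,1/2]$. Otherwise it stays.

Let $\rho=(1-c)\sum_tc^t\rho_0P^t$, which is on-policy. On ordinary states it equals $\frac{1-c}{1-\lambda}\rho_0$, which lies between $\rho_0/2$ and $\rho_0$.

**The encoder.** For ordinary $s,s'$, prescribe

$$d_\phi(s,s')^p=\zeta c^pD^p\,\delta_\tau(s,s'),\qquad d_\phi(o_0,o_1)=D,\qquad d_\phi(o_b,s)=G.$$

The first expression is a Hamming metric of weight at most $D^p$, because $\zeta c^p\le1-\beta$. Embed the ordinary states by (F4). They lie on an $\ell_p$ sphere whose radius $R$ satisfies $R^p\le D^p/2$.

Place $o_0,o_1$ at $\pm D/2$ on a new axis. On one further axis, give every ordinary state the coordinate $(G^p-R^p-(D/2)^p)^{1/p}$, which is well defined since $G\ge D$. This realizes the prescribed distances injectively, with all norms at most $G\le H/2$.

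**The residual.** There are three kinds of pairs.

*Two special states.* Here $\mathcal Fd_\phi(o_0,o_1)=1+c\mu D=D$.

*A special and an ordinary state.* The distribution $P_{o_b}$ gives each special state mass at least $\zeta$. So the special part of $P_s$ can be matched at no cost. The remaining mass $1-\zeta$ travels distance $G$ under any coupling. Thus $\mathcal Fd_\phi(o_b,s)=\frac12+\beta^{1/p}G=G$.

*Two ordinary states.* Both $P_s$ and $P_{s'}$ give the special states total mass $\zeta$. A coupling therefore moves the same mass $m$ from special to ordinary states as in the other direction. This contributes $2mG^p$ to its $p$-th power cost. Rematching that mass within the two classes contributes at most $2mD^p$. So some optimal coupling keeps the classes apart, and

$$\mathcal Fd_\phi(s,s')^p=\zeta c^pD^p\Big[|x_0-x_0'|+\beta\,W_1(\delta_\tau)(P^{\mathcal C}_s,P^{\mathcal C}_{s'})\Big],$$

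where $P^{\mathcal C}$ is the kernel of $\mathcal C_\lambda$.

By (1), the residual vanishes unless both states are ordinary and $i=i'$. For $\tau=1$ it vanishes everywhere. This proves claims 1 and 3.

**The value error.** Let $\Phi$ be as before on ordinary states, with $o_0$ and $o_1$ as singleton cells. It is an $\hat\epsilon$-aggregation for small $\tau$.

We have $V(o_b)=H/2+(b-\frac12)A$ with $A=1/(1-c\mu^p)$. Since $1-c\mu^p\le1-(c\mu)^p\le p(1-c\mu)=p/D$, we get $A\ge H/(4p)$. On ordinary states, the Bellman equation reads

$$V-\tfrac H2=c\zeta A\,(x_0-\tfrac12)+\lambda P^{\mathcal C}\big(V-\tfrac H2\big).$$

So $V$ equals $c\zeta AV_\lambda$ plus a constant on these states. Using (2), $(1-\zeta)^{k+1}\ge1/3$ and $1-\lambda\le2/H$,

$$\|V-h\circ\Phi\|_\rho\ge\frac{c\zeta}{\sqrt2}\cdot\frac H{4p}\cdot\frac{\kappa c^{k+1}H}{30}.$$

This is claim 2.

**Other norms for $p=2$.** Every finite Euclidean set embeds isometrically in some $\ell_q^n$. For $q<\infty$, Gaussian variables embed it in $L_q$, and every $m$-point subset of $L_q$ embeds isometrically in $\ell_q^{m(m-1)/2}$ [1]. For $q=\infty$, use the distances to the points as coordinates. Apply this to the images of both encoders together with the origin, and translate the image of the origin to $0$. All distances and norms are preserved. ∎

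### B.7 Proof of Corollary 1

Let $k=\log^*(1/\eta)$, so that $1/\mathrm{tow}(k)\le\eta<1/\mathrm{tow}(k-1)$. Apply Theorem 2 with $k$ and Theorem 1 with $k-1-k_0$. ∎

### B.8 Proof of Proposition 1

Let $\|f\|_*=\max_\omega\|f\|_{L_2(\omega)}$, the maximum being over couplings of $\rho$ with itself. Fix pseudometrics $d_1,d_2$ and such a coupling $\omega$. By (F1) and $p\le2$, there are couplings $\omega_{ss'}$ of $P_s$ and $P_{s'}$ with

$$|\mathcal Fd_1-\mathcal Fd_2|(s,s')\le c\,\|d_1-d_2\|_{L_2(\omega_{ss'})}.$$

Both marginals of the measure $c\,\mathbb E_\omega[\omega_{ss'}]$ equal $c\rho P\le\rho$. So it extends to a coupling of $\rho$ with itself, and $\|\mathcal Fd_1-\mathcal Fd_2\|_*\le\sqrt c\,\|d_1-d_2\|_*$. Consequently,

$$\|d_\phi-d_\pi\|_*\le\frac{\|e\|_*}{1-\sqrt c}\le2H\sqrt{2J_{\max}}.$$

Now let $\omega$ draw a cell of $\Phi$ according to $\rho$, and then two independent states from that cell. Then

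$$\sqrt2\,\|V-\Pi V\|_\rho=\|V(s)-V(s')\|_{L_2(\omega)}\le\|d_\pi\|_{L_2(\omega)}\le2\hat\epsilon+2H\sqrt{2J_{\max}}.$$

Inequality (5) completes the proof. ∎
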